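\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
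\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bCh}{\widehat{\mathbf{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Fr}{\mathsf{F}}
\newcommand{\NI}{\mathsf{ni}}
\newcommand{\INT}{\mathsf{int}}
\newcommand{\DCME}{\mathsf{DCME}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Minimax Rates of Distributed Covariance Matrix Estimation\\ for All Budgets and All Unitarily Invariant Norms,\\ with and without Interaction}
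\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents hold different coordinates of $m$ i.i.d.\ sub-Gaussian vectors, and Agent $k$ may send $B_k$ bits to a server that estimates the covariance matrix. Rahmani, Yassaee and Aref found the required budgets up to logarithmic factors, in operator norm and, for two agents, in Frobenius norm. We determine the minimax distortion itself up to universal constants. The result holds for every number of agents, all dimensions, budgets and sample sizes, and every unitarily invariant norm. It covers both non-interactive and fully interactive protocols. Without interaction the rate has a closed form. It removes the logarithmic gaps, and in Frobenius norm it can exceed the known lower bound by a power of the dimension. With interaction, the operator norm rate is governed by a harmonic mean of the budgets per coordinate rather than by their minimum, and one message per agent is enough. The lower bound combines a coordinatewise Fisher information inequality for multi-agent protocols with an entropy bound in terms of singular values. The matching scheme uses scalar randomized rounding and nested sample sets.
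\end{abstract}

\tableofcontents

\section{Introduction}

The variables whose covariance is of interest are often recorded at different sites. In the \emph{feature-split} model, each of $K$ agents sees $d_k$ of the $d$ coordinates of the same $m$ samples. Agent $k$ may transmit $B_k$ bits, and a server has to estimate the $d\times d$ covariance matrix. An agent can estimate its own diagonal block alone, but every other block depends on the data of two agents. When dimensions and budgets are unequal, the blocks are therefore learned with different accuracies, and different losses weigh these errors differently. We ask two questions.
\begin{enumerate}
\item What is the minimax distortion, as a function of all the budgets and of the norm?
\item How does it change when the agents can read each other's messages?
\end{enumerate}
We answer both up to universal constant factors.

\subsection{Prior Works}

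\subsubsection{Prior Works on Distributed Covariance Matrix Estimation}

Hadar and Shayevitz \cite{HS} and Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} studied correlation estimation by two parties with unlimited samples. The second paper solves the scalar problem, including the interactive case.

The closest work is that of Rahmani, Yassaee and Aref \cite{RYA}, whose formulation we use. Take the sub-Gaussian parameter to be $1$ and write $d_{\min}=d_1\wedge d_2$. For two agents, their conditional strong data processing inequality and Fano's method give the lower bounds
\begin{align}
\cM_{\op}&\gtrsim 1\wedge\Big(\sqrt{d/m}\vee\max_k\sqrt{dd_k/B_k}\Big),\label{eq:old-op}\\
\cM_{\Fr}&\gtrsim \Big(\sqrt d\wedge\frac{d}{\sqrt m}\Big)\vee\max_k\Big(\sqrt{d_{\min}}\wedge\sqrt{\frac{d_1d_2d_k}{B_k}}\Big)\vee\max_k\sqrt{d_k}\,2^{-16B_k/d_k^2}\label{eq:old-F}
\end{align}
on the minimax distortion \cite[Theorem 4.2]{RYA}; see Remark \ref{rem:cap} about the middle term. They extend \eqref{eq:old-op} to $K$ agents. Their schemes match the resulting budgets up to logarithmic factors \cite[Theorems 4.5, 4.6, 4.10]{RYA}. For two interacting agents with Gaussian data and known marginals, they show that estimating the cross-covariance within $\eps$ in operator norm takes $\widetilde\Theta(d_1d_2/\eps^2)$ bits in total.

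Their method has since been applied to sparse cross-covariances by Tan and Han \cite{TH} and to differential privacy by Zare Moayedi et al.\ \cite{ZYHN}. Both works treat two non-interacting agents and are tight up to logarithmic factors. Covariance estimation from dithered quantized samples is studied in \cite{DMR,CN}, where independent dithers keep the off-diagonal entries unbiased. Randomized rounding was combined with variable-length coding for mean estimation in \cite{SYKM}. Our scheme uses both ideas. From \cite{RYA} it takes the centering by differences and the division of each budget between quantized samples and a quantized local estimate.

\subsubsection{Prior Works on Fisher Information and General Norms}

Bounds on Fisher information are a standard route to communication lower bounds in the sample-split model \cite{BHO,BO}. For a scalar correlation, \cite{HLPS} bound the Fisher information of an interactive transcript through a symmetric strong data processing inequality, and use common randomness to pass to nonzero correlations. Theorem \ref{thm:fisher} below is a multi-agent, coordinatewise form of their bound. It uses the same common-randomness device, followed by a direct log-determinant argument.

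The passage from Fisher information to posterior entropy is Efroimovich's inequality \cite{Ef,ALPC}. Chen and \"Ozg\"ur \cite{CO} combined it with maximum entropy to treat $L_q$ losses in distributed estimation. Ma and Wu \cite{MW} obtained centralized minimax rates in all unitarily invariant norms by volume arguments; the sample-size term in our rate is the centralized one.

\subsection{Main Contributions}

\begin{itemize}
\item We prove a lower bound (Theorem \ref{thm:lower}) and a matching upper bound (Theorem \ref{thm:upper}) for all $K\ge2$, $m$, $d_{1:K}$, $B_{1:K}$ and every unitarily invariant norm, with and without interaction. The constants depend on none of these.

\item Without interaction, we evaluate the rate in closed form (Corollary \ref{cor:closed}). It shows that \eqref{eq:old-op} is attained for every $K$. It also shows that \eqref{eq:old-F} can be smaller than the true distortion by a power of $d$, already for two agents. Correcting the constant $16$ does not suffice to repair it, because the bits spent on a local estimate and the bits spent on samples add up (Remark \ref{rem:gap}).

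\item With interaction, we find which individual budgets achieve operator norm distortion $\eps$ (Corollary \ref{cor:int-op}). Order the agents by increasing $B_k/d_k$. Up to constants, the conditions are
\[
m\gtrsim\frac d{\eps^2},\qquad B_k\gtrsim dd_k\log\frac1\eps\ \ \text{for all }k,\qquad \frac{d_1d_2}{B_2}+\sum_{k\ge2}\frac{d_k^2}{B_k}\lesssim\eps^2 .
\]
The lower bound allows any number of rounds, whereas in the scheme each agent speaks once.
\end{itemize}
The lower bound holds for Gaussian data and allows public randomness. The scheme works for all sub-Gaussian data and, like the multi-agent scheme of \cite{RYA}, uses private randomness.

\subsection{Paper Structure}

Section \ref{sec:prelim} collects standard facts, and Section \ref{sec:tools} proves our two information inequalities. Section \ref{sec:dcme} formulates the problem and states the main theorems. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:int} evaluates the interactive rate, and Section \ref{sec:concl} concludes. Three elementary computations are in the appendices.

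\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c_0,c_1,\dots$ are universal constants. Logarithms are natural unless a base is shown. Shannon and differential entropy are denoted by $H$ and $h$. The singular values of $\bA$ are $s_1(\bA)\ge s_2(\bA)\ge\cdots$, extended by zeros. For a set $\cA$ of positions, $\bA_\cA$ is the vector of the corresponding entries. The vector $\bigoplus_k y_k\one_{r_k}$ lists each $y_k$ exactly $r_k$ times. Finally, $d_{\max}=\max_kd_k$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unitarily Invariant Norms}

Throughout, $\|\cdot\|$ is a norm on $\R^{d\times d}$ that is invariant under left and right multiplication by orthogonal matrices. For a vector $\mathbf y$ with at most $d$ entries, $\|\mathbf y\|$ means $\|\mathrm{diag}(\mathbf y,0,\dots,0)\|$. Put $\phi(t)=\|\one_t\|$ and normalize so that $\phi(1)=1$; then $\phi(t)\le t$. For the Schatten $p$-norm, $\|\mathbf y\|$ is the $\ell_p$ norm and $\phi(t)=t^{1/p}$. We use the following facts \cite[Chapters III and IV]{Bh}.
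\begin{enumerate}
\item[(N1)] $\|\bA\|=\|(s_t(\bA))_t\|$. The norm of a nonnegative vector is permutation invariant and nondecreasing in each entry. If $\mathbf y,\mathbf z\ge0$ are nonincreasing and every partial sum of $\mathbf y$ is at most that of $\mathbf z$, then $\|\mathbf y\|\le\|\mathbf z\|$ (Ky Fan).
\item[(N2)] Passing to a submatrix does not increase any $s_t$. If $\rank\bA\le r$, then $s_{r+1}(\bA+\bB)\le\|\bB\|_\op$.
\item[(N3)] If $s_{q(t-1)+1}(\bA)\le y_t$ for all $t\in[d]$, then $\|\bA\|\le q\|\mathbf y\|$. This follows from (N1) by splitting the indices modulo $q$.
\item[(N4)] If $\bA,\bB$ are symmetric with decreasingly ordered eigenvalue vectors $\lambda(\bA),\lambda(\bB)$, then $\|\lambda(\bA)-\lambda(\bB)\|\le\|\bA-\bB\|$ (Mirsky).
\end{enumerate}
We also need Hardy's inequality \cite[Theorem 326]{HLP}: for $x_1,\dots,x_T\ge0$,
\begin{equation}\label{eq:hardy}
\sum_{t\le T}\Big(\frac1t\sum_{i\le t}\sqrt{x_i}\Big)^2\le4\sum_{t\le T}x_t .
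\end{equation}

\subsection{Sub-Gaussian Random Vectors}

A random vector $\bZ$ is $\sigma$-sub-Gaussian if $\E\exp\langle\mathbf v,\bZ-\E\bZ\rangle\le\exp(\sigma^2\|\mathbf v\|_2^2/2)$ for all $\mathbf v$. Its covariance then satisfies $0\preceq\bC\preceq\sigma^2\bI$. The next two bounds hold for all $y\ge0$; see \cite[Theorem 6.5]{Wa} and \cite[Corollary 4.4.8]{Ve}.
\begin{enumerate}
\item[(C1)] Let $\widehat\bS$ be the empirical second moment matrix of $\ell$ i.i.d.\ centered $2$-sub-Gaussian vectors in $\R^q$. With probability at least $1-2e^{-y}$,
\[
\|\widehat\bS-\E\widehat\bS\|_\op\le c_0\Big(\sqrt{\frac{q+y}\ell}+\frac{q+y}\ell\Big).
\]
\item[(C2)] Let $\bQ$ be a symmetric matrix of size at most $d$ whose entries on and above the diagonal are independent, centered and $\delta$-sub-Gaussian. Then $\|\bQ\|_\op\le c_0\delta\sqrt{d+y}$ with probability at least $1-4e^{-y}$.
\end{enumerate}

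\subsection{Communication Protocols}

Let $\cI_1,\dots,\cI_K$ partition $[d]$, with $K\ge2$ and $|\cI_k|=d_k\ge1$. Agent $k$ holds the rows $\cI_k$ of a data matrix $\bX\in\R^{d\times m}$. The remaining rows are denoted by $\bX_{-k}$. The budgets $B_k$ are nonnegative integers.

In an \emph{interactive} protocol the agents write bits on a common board. The board and the public coins determine who writes next and when to stop. Each bit is a measurable function of the writer's data, the board, the public coins and the writer's private coins. On every run Agent $k$ writes at most $B_k$ bits. The final content $\Pi$ of the board is the \emph{transcript}. The protocol is \emph{non-interactive} if $\Pi=(M_1,\dots,M_K)$, where $M_k\in\{0,1\}^{B_k}$ is computed without reading the other messages.

Fixing all coins gives a deterministic protocol, which has two standard properties.
\begin{enumerate}
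\item[(P1)] Each event $\{\Pi=\pi\}$ is a product of $K$ sets, the $k$th of which constrains only the data of Agent $k$. Indeed, $\Pi=\pi$ exactly when each agent would write its own bits of $\pi$.
\item[(P2)] For fixed $\bX_{-k}$ there are at most $2^{B_k}$ possible transcripts. Indeed, the run then branches only at the bits of Agent $k$.
\end{enumerate}

\section{Fisher Information and Entropy Inequalities}\label{sec:tools}

\subsection{A Coordinatewise Fisher Information Inequality}

Fix a deterministic protocol. Let the columns of $\bX$ be i.i.d.\ $\cN(0,2\bI+\bT)$, where $\bT$ is symmetric and $\|\bT\|_\op<1$. The \emph{free entries} of $\bT$ are indexed by unordered pairs $a=ij$, with $i=j$ allowed. The probability $P_{\bT}(\pi)$ of a transcript is smooth in $\bT$. It is either always positive or always zero, and we discard transcripts of the second kind. Define
\[
J_a(\bT)=\sum_\pi\frac{(\partial_aP_{\bT}(\pi))^2}{P_{\bT}(\pi)} .
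\]

\begin{thm}\label{thm:fisher}
We have $J_a(\bT)\le m$ for all $a$. Moreover, there are measurable functions $b_1(\bT),\dots,b_d(\bT)\ge0$ with
\begin{equation}\label{eq:bsum}
\sum_{i\in\cI_k}b_i(\bT)\le H_{\bT}(\Pi\mid\bX_{-k}),\qquad k\in[K],
\end{equation}
such that, whenever $i$ and $j$ belong to different agents,
\[
J_{ij}\le2(b_i+b_j)\ \ \text{for every protocol},\qquad J_{ij}\le2(b_i\wedge b_j)\ \ \text{for non-interactive protocols}.
\]
\end{thm}

\begin{proof}
Write $\bX=\bG+\bW$, where $\bG$ and $\bW$ are independent with i.i.d.\ columns $\cN(0,\bI)$ and $\cN(0,\bI+\bT)$. Let $\bG_i\in\R^m$ be the $i$th row of $\bG$. A small change of $\Theta_a$ can be realized by changing the same entry of the column covariance of $\bG$, leaving $\bW$ alone. Differentiating the density of $\bG$ gives $\partial_aP_{\bT}(\pi)=\E[T_a1\{\Pi=\pi\}]$, where
\[
T_{ij}=\langle\bG_i,\bG_j\rangle\quad(i\ne j),\qquad T_{ii}=\tfrac12(\|\bG_i\|_2^2-m).
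\]
Hence
\begin{equation}\label{eq:score}
J_a=\E\big[\E[T_a\mid\Pi]^2\big]\le\E\big[\E[T_a\mid\Pi,\bW]^2\big]\le\E T_a^2\le m .
\end{equation}

Define $b_i=I(\bG_i;\Pi,\bW)$. The rows of $\bG$ and the matrix $\bW$ are mutually independent, and $\bX_{-k}$ is a function of $(\bW,\bG_{-k})$. Therefore
\[
\sum_{i\in\cI_k}b_i\le I\big((\bG_i)_{i\in\cI_k};\Pi,\bW,\bG_{-k}\big)\le H(\Pi\mid\bW,\bG_{-k})\le H(\Pi\mid\bX_{-k}),
\]
which is \eqref{eq:bsum}.

Let $\bmu_i$ and $\bS_i$ be the mean and covariance of $\bG_i$ given $(\Pi,\bW)$. Among laws with a given mean and covariance, the Gaussian one is closest to $\cN(0,\bI_m)$ in relative entropy. Thus
\[
2b_i\ge\E\big[\|\bmu_i\|_2^2+\tr\bS_i-m-\log\det\bS_i\big].
\]
Now $\tr\bS_i-m-\log\det\bS_i\ge0$, and $\E[\|\bmu_i\|_2^2+\tr\bS_i]=m$. These two facts give, respectively,
\begin{equation}\label{eq:two}
\E\|\bmu_i\|_2^2\le2b_i,\qquad-\E\log\det\bS_i\le2b_i .
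\end{equation}

Let $i$ and $j$ belong to different agents. By (P1), the law of $\bG$ given $(\Pi,\bW)$ is the standard Gaussian law conditioned on a product set. So $\bG_i$ and $\bG_j$ are conditionally independent, and \eqref{eq:score} gives $J_{ij}\le\E\langle\bmu_i,\bmu_j\rangle^2$. By the same conditional independence,
\[
m=\E T_{ij}^2=\E\tr\big[(\bS_i+\bmu_i\bmu_i^\top)(\bS_j+\bmu_j\bmu_j^\top)\big]\ge\E\langle\bmu_i,\bmu_j\rangle^2+\E\tr(\bS_i\bS_j).
\]
The eigenvalues of $\bS_i\bS_j$ are positive, and $x\ge1+\log x$. Hence $\tr(\bS_i\bS_j)\ge m+\log\det\bS_i+\log\det\bS_j$. With \eqref{eq:two}, this proves $J_{ij}\le2(b_i+b_j)$.

If the protocol is non-interactive and $i\in\cI_k$, then $\bmu_i$ is a function of $(M_k,\bW)$ and is independent of $\bG_j$. Since $\langle\bmu_i,\bmu_j\rangle=\E[\langle\bmu_i,\bG_j\rangle\mid\Pi,\bW]$, we get
\[
J_{ij}\le\E\langle\bmu_i,\bG_j\rangle^2=\E\|\bmu_i\|_2^2\le2b_i .
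\]
The same holds with $i$ and $j$ exchanged.
\end{proof}

The right side of \eqref{eq:bsum} is an entropy for \emph{fixed} $\bT$. Bits that merely describe $\bT$ do not count in it. This is what will make the two uses of a budget add up.

\subsection{Entropy and Singular Values}

For a bounded random $p\times q$ matrix $\bE$ with $p\le q$, define
\[
\alpha(\bE)=\Big(\E\,\frac1p\sum_{t\le p}\sqrt{s_t(\bE)}\Big)^2 .
\]
The square root is chosen so that Hardy's inequality applies later.

\begin{lem}\label{lem:entropy}
\begin{enumerate}
\item[(i)] For every set $\cA$ of positions such that $h(\bE_\cA)$ is finite,
\[
h(\bE_\cA)\le\frac{|\cA|}2\log\frac{2\pi e\,\alpha(\bE)^2}q+10pq .
\]
\item[(ii)] If $\bE=[\bE_1,\dots,\bE_r]$ and each block has at least $p$ columns, then $\alpha(\bE)^2\ge\sum_l\alpha(\bE_l)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By scaling, assume $\alpha(\bE)=1$. Let $\bN$ be independent of $\bE$, with i.i.d.\ $\cN(0,1/q)$ entries. Appendix \ref{app:integral} shows that
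\begin{equation}\label{eq:integral}
\int_{\R^{p\times q}}\det(\bI+\bA\bA^\top)^{-2q}\,d\bA\le(\pi/q)^{pq/2}.
\end{equation}
Bound the entropy of $\bE+\bN$ by its cross-entropy with the density proportional to this integrand. Then average over $\bN$, using concavity of $\log\det$ and $\E\bN\bN^\top=\bI$. This gives
\[
h(\bE+\bN)\le\frac{pq}2\log\frac\pi q+2q\,\E\log\det(2\bI+\bE\bE^\top)\le\frac{pq}2\log\frac\pi q+10pq,
\]
where the last step uses $\log(2+x^2)\le1+4\sqrt x$. In the other direction,
\[
h(\bE+\bN)\ge h(\bE_\cA+\bN_\cA)+h\big((\bE+\bN)_{\cA^c}\mid\bE,\bN_\cA\big)\ge h(\bE_\cA)+\frac{pq-|\cA|}2\log\frac{2\pi e}q .
\]
Comparing the two bounds proves (i).

(ii) For $\bM\succeq0$ put $f(\bM)=(p^{-1}\tr\bM^{1/4})^4$. The map $\bM\mapsto\tr\bM^{1/4}$ is concave, so $\{f\ge1\}$ is convex. Since $f$ is homogeneous of degree one and vanishes only at $0$, it is superadditive. Write $f_l=f(\bE_l\bE_l^\top)$. As $\bE\bE^\top=\sum_l\bE_l\bE_l^\top$, Jensen's inequality for the $\ell_4$ norm gives
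\[
\alpha(\bE)^{1/2}=\E f(\bE\bE^\top)^{1/4}\ge\E\Big(\sum_lf_l\Big)^{1/4}\ge\Big(\sum_l\big(\E f_l^{1/4}\big)^4\Big)^{1/4}=\Big(\sum_l\alpha(\bE_l)^2\Big)^{1/4}.\qedhere
\]
\end{proof}

\section{Application: Distributed Covariance Matrix Estimation}\label{sec:dcme}

\subsection{Problem Formulation}

In the problem $\DCME(\sigma,m,d_{1:K},B_{1:K})$, the columns of $\bX$ are i.i.d.\ from an unknown $\sigma$-sub-Gaussian law $P$ on $\R^d$, with unknown mean and covariance $\bC$. The server computes a positive semidefinite matrix $\bCh$ from the transcript and the public coins. The minimax distortion is
\[
\cM^\bullet=\inf\ \sup_P\ \E\|\bCh-\bC\|,\qquad\bullet\in\{\NI,\INT\}.
\]
The infimum is over decoders and over non-interactive ($\NI$) or interactive ($\INT$) protocols. A subscript $\op$ or $\Fr$ indicates the operator or Frobenius norm.

The number of free entries of $\bC$ with an index in $\cI_k$ is
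\[
N_k=\tfrac12d_k(d_k+1)+d_k(d-d_k),\qquad\text{so that}\qquad\tfrac12dd_k\le N_k\le dd_k .
\]
A \emph{split} is a real vector $S$ with $0\le S_k\le B_k$. Informally, Agent $k$ spends $S_k$ bits on samples and the rest on reporting estimated entries. Given a split, put
\begin{equation}\label{eq:ngamma}
n_k=d+\frac{S_k}{d_k},\qquad\gamma_k=2^{-(B_k-S_k)/N_k},\qquad\bga=\bigoplus_k\gamma_k\one_{d_k}.
\end{equation}
Thus $n_k$ is an effective sample size and $\gamma_k$ is a reporting accuracy.

Relabel the agents so that $n_1\le\dots\le n_K$, breaking ties by a fixed rule, and number the coordinates agent by agent. For a coordinate $t\in\cI_k$, let
\[
\nu_t=n_k,\qquad\bar t=\max\cI_k,\qquad u(t)=\bar t+t .
\]
Define $\brho^\NI,\brho^\INT\in\R^d$ by
\begin{equation}\label{eq:rho}
(\rho_t^\NI)^2=\begin{cases}d/\nu_t,&t\le d-d_{\max},\\0,&\text{otherwise},\end{cases}
\qquad
(\rho_t^\INT)^2=\begin{cases}\displaystyle\sum_{j=1}^d\frac1{\nu_j\vee\nu_{u(t)}},&u(t)\le d,\\0,&\text{otherwise}.\end{cases}
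\end{equation}
These vectors describe the singular values of the error in the off-diagonal blocks. The rate is
\begin{equation}\label{eq:rate}
\cR^\bullet=\phi(d)\sqrt{\frac d{d+m}}+\inf_S\big(\|\bga\|+\|\brho^\bullet\|\big).
\end{equation}

\subsection{Minimax Lower Bound}

\begin{thm}\label{thm:lower}
For every problem $\DCME(\sigma,m,d_{1:K},B_{1:K})$, every unitarily invariant norm and $\bullet\in\{\NI,\INT\}$,
\[
\cM^\bullet\gtrsim\sigma^2\cR^\bullet .
\]
This remains true if $P$ is restricted to centered Gaussian laws with $\frac{\sigma^2}3\bI\preceq\bC\preceq\sigma^2\bI$.
\end{thm}

\subsection{Achievability of the Minimax Lower Bound}

\begin{thm}\label{thm:upper}
For every problem $\DCME(\sigma,m,d_{1:K},B_{1:K})$, every unitarily invariant norm and $\bullet\in\{\NI,\INT\}$,
\[
\cM^\bullet\lesssim\sigma^2\cR^\bullet .
\]
The protocols use only private coins. In the interactive protocol each agent sends a single message.
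\end{thm}

\subsection{The Non-Interactive Rate in Closed Form}

Define
\[
r_k=d_k\wedge(d-d_k),\qquad\tau_k=\log_2\frac{\phi(d_k)}{\phi(r_k)},\qquad g(x)=\begin{cases}2^{-x},&x\le0,\\(1+x)^{-1/2},&x\ge0.\end{cases}
\]
Note that $\tau_k=0$ unless Agent $k$ holds more than half of the coordinates.

\begin{cor}\label{cor:closed}
For all parameters and every unitarily invariant norm,
\[
\frac{\cM^\NI}{\sigma^2}\asymp\phi(d)\sqrt{\frac d{d+m}}+\Big\|\bigoplus_kg\Big(\frac{B_k}{N_k}-\tau_k\Big)\one_{r_k}\Big\| .
\]
In particular,
\begin{align*}
\cM^\NI_\op&\asymp\sigma^2\Big[1\wedge\Big(\sqrt{\frac dm}\vee\max_k\sqrt{\frac{dd_k}{B_k}}\Big)\Big],\\
\cM^\NI_\Fr&\asymp\sigma^2\Big[\frac{d^2}{d+m}+\sum_kr_k\,g\Big(\frac{B_k}{N_k}-\frac12\log_2\frac{d_k}{r_k}\Big)^2\Big]^{1/2}.
\end{align*}
\end{cor}

The proof, an evaluation of the infimum in \eqref{eq:rate}, is in Appendix \ref{app:closed}.

\begin{remark}\label{rem:gap}
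Take $\sigma=1$, $K=2$, $d_2=1$ and $B_1=\beta N_1$, and let $m$ and $B_2$ be large. Corollary \ref{cor:closed} gives $\cM_\Fr^\NI\asymp g(\beta-\frac12\log_2d_1)$. The right side of \eqref{eq:old-F} is $O(\beta^{-1/2}\vee\sqrt{d_1}\,2^{-8\beta})$. At $\beta=\frac18\log_2d_1+O(1)$ this tends to zero as $d$ grows, while the true distortion has order $d^{3/8}$.

At $\beta=\frac12\log_2d_1+x$ with $1\ll x\ll\log d$, the true distortion has order $x^{-1/2}$. Treating the diagonal block and the cross block separately gives only $2^{-x}\vee\beta^{-1/2}$, even with the best exponent. This is of smaller order.
\end{remark}

\begin{remark}\label{rem:cap}
In the statement of \cite[Theorem 4.2]{RYA}, the middle term of \eqref{eq:old-F} is capped at order $\sqrt d$. The proof there gives the cap $\sqrt{d_{\min}}$, which we quoted. The smaller cap is needed: for $d_2=B_2=1$ and large $m,B_1$, Corollary \ref{cor:closed} gives $\cM^\NI_\Fr\asymp\sigma^2$.
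\end{remark}

\begin{remark}
For $K=2$, the error in the cross block has rank at most $d_{\min}$ and operator norm at most $\|\bCh-\bC\|_\op$. Hence Corollary \ref{cor:closed} also shows that both cross-covariance lower bounds of \cite[Theorem 4.1]{RYA} are attained up to constants.
\end{remark}

\section{Proof of the Lower Bound}\label{sec:lower}

By scaling we take $\sigma^2=3$. We bound the Bayes risk for $\bC=2\bI+\bT$ under one prior on $\{\|\bT\|_\op<1\}$. The Bayes risk of a randomized protocol is an average over its coins, so it suffices to treat a deterministic protocol and decoder.

\subsection{The Prior and the Posterior Entropy}

Let $\psi$ be the density under which the free entries of $\bT$ are i.i.d.\ $\cN(0,c_1/d)$. By (C2), we can choose $c_1$ so that $\E_\psi\|\bT\|_\op\le\frac12$. Our prior density is
\[
\lambda=\psi\chi^2/z,\qquad\chi=(1-\|\bT\|_\op)\vee0,\qquad z=\E_\psi\chi^2\ge\tfrac14 .
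\]
The function $\chi$ is at most $1$ and is $1$-Lipschitz in each free entry. Hence
\[
\int_{\lambda>0}\frac{(\partial_a\lambda)^2}\lambda\le\frac1z\,\E_\psi\Big(2\partial_a\chi-\frac{d}{c_1}\Theta_a\chi\Big)^2\le4\Big(8+\frac{2d}{c_1}\Big)\le c_2d .
\]
From now on $\bT\sim\lambda$. Put $F_a=c_2d+\E J_a(\bT)$.

Stam's inequality \cite{St} states that a Lipschitz, compactly supported density $f$ on $\R$ satisfies $h(f)\ge\frac12\log\big(2\pi e/\int f'^2/f\big)$. Apply it to the density of $\Theta_a$ given $\Pi$ and the other free entries $\bT_{a^c}$. The average Fisher information of this conditional density is
\[
\sum_\pi\int\frac{\big(\partial_a(\lambda P_{\bT}(\pi))\big)^2}{\lambda P_{\bT}(\pi)}=\int\frac{(\partial_a\lambda)^2}\lambda+\E J_a(\bT)\le F_a .
\]
The cross term vanishes because $\sum_\pi\partial_aP_{\bT}(\pi)=0$. Jensen's inequality, and the same argument without $\Pi$, give
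\begin{equation}\label{eq:stam}
h(\Theta_a\mid\bT_{a^c},\Pi)\ge\frac12\log\frac{2\pi e}{F_a},\qquad h(\Theta_a\mid\bT_{a^c})\ge\frac12\log\frac{2\pi e}{c_2d}.
\end{equation}
Since $\bT$ is bounded, \eqref{eq:stam} also shows that all differential entropies below are finite.

\subsection{Reduction to Submatrices of the Error}

Let $\bDe=\bCh-\bC$, which is bounded because there are finitely many transcripts. Define
\[
x_t=\E s_t(\bDe),\qquad y_t=\Big(\frac1t\sum_{i\le t}\sqrt{x_i}\Big)^2,\qquad t\in[d].
\]
Both sequences are nonincreasing. By \eqref{eq:hardy}, (N1) and Jensen's inequality,
\begin{equation}\label{eq:reduce}
\|\mathbf y\|\le4\|\mathbf x\|\le4\,\E\|\bDe\| .
\end{equation}
By (N2) and Jensen's inequality, every $p\times q$ submatrix $\bE$ of $\bDe$ with $p\le q$ satisfies
\begin{equation}\label{eq:sub}
y_p\ge\alpha(\bE).
\end{equation}

\begin{lem}\label{lem:block}
Let $\bE$ be a $p\times q$ submatrix of $\bDe$ with $p\le q$. Let $\cA$ be a set of at least $pq/4$ of its positions that correspond to distinct free entries. If $\bar F$ is the average of $F_a$ over $\cA$, then $\alpha(\bE)^2\gtrsim q/\bar F$.
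\end{lem}

\begin{proof}
The estimate is a function of $\Pi$. So the chain rule, \eqref{eq:stam} and Jensen's inequality give
\[
h(\bE_\cA)\ge h(\bE_\cA\mid\Pi)=h(\bT_\cA\mid\Pi)\ge\sum_{a\in\cA}h(\Theta_a\mid\bT_{a^c},\Pi)\ge\frac{|\cA|}2\log\frac{2\pi e}{\bar F}.
\]
Compare this with Lemma \ref{lem:entropy}(i), using $10pq\le40|\cA|$.
\end{proof}

We associate with the protocol the vector
\begin{equation}\label{eq:split}
S_k=\frac{H(\Pi\mid\bX_{-k},\bT)}{\log2},\qquad k\in[K].
\end{equation}
It is a split by (P2). Define $n_k$, $\bga$, $\nu_t$ and $\brho^\bullet$ from it, and let $\gamma_{(t)}$ be the $t$th largest entry of $\bga$. By \eqref{eq:reduce}, Theorem \ref{thm:lower} follows once we show, for every $t\in[d]$,
\begin{equation}\label{eq:goal}
y_t\gtrsim\sqrt{\frac d{d+m}},\qquad y_t\gtrsim\gamma_{(t)},\qquad y_t\gtrsim\rho_t^\bullet .
\end{equation}
For the first bound, apply Lemma \ref{lem:block} to $\bE=\bDe$ and its upper triangle. Since $F_a\le c_2d+m$, we get $y_t^2\ge y_d^2\gtrsim d/(d+m)$.

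\subsection{The Cost of Reporting}

Let $\cA_k$ be the set of the $N_k$ free entries with an index in $\cI_k$. The law of $\bX_{-k}$ depends only on $\bT_{\cA_k^c}$. Therefore, by (P2) and \eqref{eq:split},
\begin{align*}
I(\bT_{\cA_k};\Pi\mid\bT_{\cA_k^c})&\le I(\bT_{\cA_k};\Pi\mid\bX_{-k},\bT_{\cA_k^c})\\
&=H(\Pi\mid\bX_{-k},\bT_{\cA_k^c})-H(\Pi\mid\bX_{-k},\bT)\le(B_k-S_k)\log2 .
\end{align*}
The last quantity equals $N_k\log(1/\gamma_k)$. The chain rule and the second bound in \eqref{eq:stam} now give
\begin{equation}\label{eq:row}
h(\bT_{\cA_k}\mid\bT_{\cA_k^c},\Pi)\ge\frac{N_k}2\log\frac{2\pi e\,\gamma_k^2}{c_2d}.
\end{equation}

In this subsection only, order the agents so that $\gamma_1\ge\dots\ge\gamma_K$. Fix $l\in[K]$ and put $p=d_1+\dots+d_l$. Let $\bE$ be the $p\times d$ submatrix of $\bDe$ formed by the rows of the first $l$ agents.

The sets $\cA_k$ overlap, so we divide each in two. Let $\cA_k'$ consist of the entries shared by Agent $k$ and an earlier agent, and let $\cA_k''=\cA_k\setminus\cA_k'$. The sets $\cA_k'$ are pairwise disjoint, and so are the sets $\cA_k''$. For $j<k$ we have $\cA_j'\subset\cA_k^c$ and $\cA_j''\subset\cA_k^c\cup\cA_k'$. Hence
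\[
h(\bT_{\cA_k}\mid\bT_{\cA_k^c},\Pi)\le h\big(\bT_{\cA_k'}\mid(\bT_{\cA_j'})_{j<k},\Pi\big)+h\big(\bT_{\cA_k''}\mid(\bT_{\cA_j''})_{j<k},\Pi\big).
\]
Summed over $k\le l$, the right side is $h(\bT_{\cA'}\mid\Pi)+h(\bT_{\cA''}\mid\Pi)$, where $\cA'=\bigcup_{k\le l}\cA_k'$ and $\cA''=\bigcup_{k\le l}\cA_k''$. Every entry of these two sets has a position in $\bE$, so the sum is at most $h(\bE_{\cA'})+h(\bE_{\cA''})$. Also
\[
N:=|\cA'|+|\cA''|=\sum_{k\le l}N_k\ge pd/2 .
\]
Using \eqref{eq:row} on the left and Lemma \ref{lem:entropy}(i) twice on the right, we obtain
\[
\frac N2\log\frac{2\pi e\,\gamma_l^2}{c_2d}\le\frac N2\log\frac{2\pi e\,\alpha(\bE)^2}d+40N .
\]
Thus $y_p\gtrsim\gamma_l$. For $p-d_l<t\le p$ we have $\gamma_{(t)}=\gamma_l$ and $y_t\ge y_p$. This proves the second bound in \eqref{eq:goal}.

\subsection{The Off-Diagonal Blocks}

Return to the order $n_1\le\dots\le n_K$, and put $\bar b_i=\E b_i(\bT)$. By \eqref{eq:bsum} and \eqref{eq:split}, the average of $\bar b_i$ over $\cI_k$ is at most $n_k$. Number the coordinates inside each agent so that $\bar b_i$ is nondecreasing. Then every initial segment of $\cI_k$ also has average at most $n_k$. Consequently,
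\begin{equation}\label{eq:prefix}
\sum_{v<i\le w}\bar b_i\le(w-v)\,\nu_w\qquad\text{if $v=0$ or $v$ is the last coordinate of an agent.}
\end{equation}
Recall also that $\nu_w\ge d$, so the term $c_2d$ in $F_a$ is $O(\nu_w)$.

\paragraph{Non-interactive protocols.} Let $t\le d-d_{\max}$. Theorem \ref{thm:fisher} gives $F_{ij}\le c_2d+2(\bar b_i\wedge\bar b_j)$ when $i$ and $j$ belong to different agents.

Suppose first that every agent meeting $[t]$ has $d_k\le d/2$. Let $\bE$ consist of the first $t$ rows of $\bDe$. Let $\cA$ consist of the positions $(i,j)$ with $i\le t$ and $j$ in another agent, keeping only one of $(i,j)$ and $(j,i)$ when both occur. Then $|\cA|\ge td/4$. By \eqref{eq:prefix}, $\sum_{a\in\cA}F_a\le c_2d|\cA|+2dt\nu_t$, so $\bar F\lesssim\nu_t$. Lemma \ref{lem:block} and \eqref{eq:sub} give $y_t^2\gtrsim d/\nu_t$.

Otherwise some Agent $k$ meeting $[t]$ has $d_k=d_{\max}>d/2$, and $n_k\le\nu_t$. Let $\bE$ have rows $[d]\setminus\cI_k$ and columns $\cI_k$, and use all its positions. Then $\bar F\lesssim n_k$, and $y_t^2\ge y_{d-d_{\max}}^2\gtrsim d_k/n_k\gtrsim d/\nu_t$.

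\paragraph{Interactive protocols.} Let $u=u(t)\le d$. Now $F_{ij}\le c_2d+2(\bar b_i+\bar b_j)$ whenever $i\le\bar t<j$. We apply Lemma \ref{lem:block} to several submatrices, each time with all positions.

First take the $t\times\bar t$ submatrix with rows $(\bar t,u]$ and columns $[\bar t\,]$. By \eqref{eq:prefix}, $\bar F\lesssim\nu_u$. Since $\bar t\ge u/2$,
\begin{equation}\label{eq:int1}
y_t^2\gtrsim u/\nu_u .
\end{equation}
Next let $r\ge0$ be the largest integer with $2^ru\le d$. For $1\le l\le r$, let $\bE_l$ have rows $[t]$ and columns $(2^{l-1}u,2^lu]$. By \eqref{eq:prefix} with $v=0$, the average of $\bar b_i$ is at most $\nu_t$ over these rows and at most $2\nu_{2^lu}$ over these columns. Hence $\alpha(\bE_l)^2\gtrsim2^lu/\nu_{2^lu}$. The matrices $\bE_l$ have the same rows and disjoint columns, so Lemma \ref{lem:entropy}(ii) and \eqref{eq:sub} give
\begin{equation}\label{eq:int2}
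y_t^2\gtrsim\sum_{l=1}^r\frac{2^lu}{\nu_{2^lu}} .
\end{equation}
Finally, since $\nu_j$ is nondecreasing,
\[
(\rho_t^\INT)^2=\frac u{\nu_u}+\sum_{j>u}\frac1{\nu_j}\le\frac{2u}{\nu_u}+\sum_{l=1}^r\frac{2^lu}{\nu_{2^lu}} .
\]
By \eqref{eq:int1} and \eqref{eq:int2}, this is $O(y_t^2)$. The third bound in \eqref{eq:goal} holds in both models, and Theorem \ref{thm:lower} is proved.\qed

\section{Achievable Scheme: Proof of Theorem \ref{thm:upper}}\label{sec:upper}

By scaling we take $\sigma=1$. If $m<2d$, the output $\bCh=0$ has error at most $\phi(d)\lesssim\cR^\bullet$. So assume $m\ge2d$. Fix any split, with $n_1\le\dots\le n_K$. We construct a protocol with
\begin{equation}\label{eq:ach}
\E\|\bCh-\bC\|\lesssim\phi(d)\sqrt{d/m}+\|\bga\|+\|\brho^\bullet\| .
\end{equation}
We first define and analyze an estimator $\bGa$, and then show how to transmit it.

\paragraph{Centering and rounding.} Let $m'=\lfloor m/2\rfloor\ge d$. From the samples $\bZ^{(i)}$, form $\widetilde\bZ^{(i)}=(\bZ^{(2i-1)}-\bZ^{(2i)})/\sqrt2$ for $i\le m'$. These vectors are i.i.d., centered and $1$-sub-Gaussian, with covariance $\bC$. Let $\widetilde\bC$ be their empirical second moment matrix.

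\emph{Randomized rounding} replaces a real $x$ by $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$, with mean $x$. The agents round all entries of the $\widetilde\bZ^{(i)}$ independently, obtaining integer vectors $\bY^{(i)}$. Given the data, the rounding errors are independent, centered, and each confined to an interval of length one. By Hoeffding's lemma, $\bY^{(i)}$ is centered and $\sqrt{5/4}$-sub-Gaussian. Its covariance $\bS$ agrees with $\bC$ off the diagonal. Put $\widehat\bS_\ell=\ell^{-1}\sum_{i\le\ell}\bY^{(i)}\bY^{(i)\top}$.

\paragraph{The nested estimator.} Let $\kappa\ge1$ be a universal constant, chosen below. The \emph{level} $\ell_k$ of Agent $k$ is the largest power of two not exceeding $m'\wedge(d+S_k/(\kappa d_k))$. Then
\begin{equation}\label{eq:levels}
\frac d2\le\ell_1\le\dots\le\ell_K,\qquad\frac1{\ell_k}\le\frac6m+\frac{2\kappa}{n_k}.
\end{equation}
Write $\ell(i)=\ell_k$ for $i\in\cI_k$. Define $\Gamma_{ij}=\widetilde C_{ij}$ when $i$ and $j$ belong to the same agent. Otherwise define
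\[
\Gamma_{ij}=(\widehat\bS_{\ell_{ij}})_{ij},\qquad\ell_{ij}=\begin{cases}\ell(i)\wedge\ell(j),&\bullet=\NI,\\\ell(i)\vee\ell(j),&\bullet=\INT.\end{cases}
\]
Set
\begin{align*}
\cL&=\{\ell_1,\dots,\ell_K\},&\cU_\ell&=\{i:\ell(i)\ge\ell\}&&\text{if }\bullet=\NI,\\
\cL&=\{\ell_2,\dots,\ell_K\},&\cU_\ell&=\{i:\ell(i)\le\ell\}&&\text{if }\bullet=\INT .
\end{align*}
Every $\ell_{ij}$ lies in $\cL$. For $\ell\in\cL$, let $\eta_\ell$ be the operator norm of the $\cU_\ell\times\cU_\ell$ submatrix of $\widehat\bS_\ell-\bS$.

Let $\bO$ be $\bGa-\bC$ with the agents' diagonal blocks set to zero. Write $\bO=\sum_{\ell\in\cL}\bO_\ell$, where $\bO_\ell$ keeps the entries with $\ell_{ij}=\ell$. We claim that for every $\ell_0$,
\begin{equation}\label{eq:squares}
\Big\|\sum_{\ell\ge\ell_0}\bO_\ell\Big\|_\op\le4\Big(\sum_{\ell\ge\ell_0}\eta_\ell^2\Big)^{1/2},
\end{equation}
with sums over $\cL$. To see this, let $\bD_\ell$ keep the entries of $\widehat\bS_\ell-\bS$ whose indices lie in $\cU_\ell$ and belong to different agents. Removing the diagonal blocks at most doubles the operator norm, so $\|\bD_\ell\|_\op\le2\eta_\ell$. Let $\bP_\ell$ be the projection onto the coordinates of level $\ell$. Then
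\[
\bO_\ell=\bP_\ell\bD_\ell+\bD_\ell\bP_\ell-\bP_\ell\bD_\ell\bP_\ell=\bA_\ell+\bA_\ell^\top,\qquad\bA_\ell=(\bI-\tfrac12\bP_\ell)\bD_\ell\bP_\ell .
\]
Since $\bA_\ell\bA_{\ell'}^\top=0$ for $\ell\ne\ell'$, we have $\|\sum\bA_\ell\|_\op^2\le\sum\|\bA_\ell\|_\op^2\le4\sum\eta_\ell^2$. This proves \eqref{eq:squares}.

\begin{lem}\label{lem:nested}
$\E\|\bGa-\bC\|\lesssim\phi(d)\sqrt{d/m}+\|\brho^\bullet\|$.
\end{lem}

\begin{proof}
The diagonal blocks contribute at most $\phi(d)\,\E\|\widetilde\bC-\bC\|_\op\lesssim\phi(d)\sqrt{d/m}$, by (C1). It remains to bound $\bO$.

Let $\xi=\max_{\ell\in\cL}\eta_\ell\sqrt{\ell/|\cU_\ell|}$. Since $|\cU_\ell|\le2\ell$, (C1) gives, for $y\ge1$,
\[
\Pp\big[\eta_\ell>5c_0y\sqrt{|\cU_\ell|/\ell}\,\big]\le2e^{-|\cU_\ell|y}.
\]
The sizes $|\cU_\ell|$, $\ell\in\cL$, are distinct positive integers. A union bound therefore gives $\Pp[\xi>5c_0y]\le4e^{-y}$, so $\E\xi\lesssim1$. By (N3), it suffices to prove
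\begin{equation}\label{eq:singular}
s_{4t-3}(\bO)\lesssim\xi\big(\rho_t^\bullet+\sqrt{d/m}\big),\qquad t\in[d].
\end{equation}
We use the fact that a matrix supported on $r$ rows together with $r$ columns has rank at most $2r$.

\emph{Non-interactive case.} Every nonzero entry of $\bO$ has an index outside the largest agent. So $\rank\bO\le2(d-d_{\max})$, which settles $t>d-d_{\max}$. For the other $t$, take $\ell_0=\ell(t)$. An entry with $\ell_{ij}<\ell_0$ has an index smaller than $t$, so $\sum_{\ell<\ell_0}\bO_\ell$ has rank at most $2(t-1)$. By (N2), \eqref{eq:squares} and \eqref{eq:levels},
\[
s_{4t-3}(\bO)^2\le16\xi^2\sum_{\ell\ge\ell_0}\frac d\ell\le\frac{32\xi^2d}{\ell(t)}\lesssim\xi^2\Big(\frac d{\nu_t}+\frac dm\Big).
\]

\emph{Interactive case.} Let $t\in\cI_k$ and $u=u(t)$. If $i,j<u$ belong to different agents, then one of them lies in $[u-1]\setminus\cI_k$. This set has at most $2(t-1)$ elements. If $u>d$, it follows that $\rank\bO\le4(t-1)$, and we are done. Otherwise take $\ell_0=\ell(u)$. An entry with $\ell_{ij}<\ell_0$ has $i,j<u$, so $\sum_{\ell<\ell_0}\bO_\ell$ has rank at most $4(t-1)$. Exchanging the order of summation, we get
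\[
s_{4t-3}(\bO)^2\le16\xi^2\sum_{\ell\ge\ell_0}\frac{|\cU_\ell|}\ell\le32\xi^2\sum_{j=1}^d\frac1{\ell(j)\vee\ell(u)}\lesssim\xi^2\Big((\rho_t^\INT)^2+\frac dm\Big).\qedhere
\]
\end{proof}

\paragraph{The good event.} Let $\ell_*=\min\cL$. Let $\cG$ be the event that
\[
\|\widetilde\bC-\bC\|_\op\le5c_0\qquad\text{and}\qquad\eta_\ell\le5c_0(\ell_*/\ell)^{1/4}\ \text{ for all }\ell\in\cL .
\]
Apply (C1) with $y=m'$ to the first condition and with $y=\sqrt{\ell\ell_*}$ to the others. In the latter case $(d+y)/\ell\le3\sqrt{\ell_*/\ell}$. We obtain
\begin{equation}\label{eq:bad}
\Pp[\cG^c]\le2e^{-m'}+2\sum_{j\ge0}e^{-2^{j/2}\ell_*}\lesssim e^{-\ell_*}.
\end{equation}
On $\cG$ the sum $\sum_\ell\eta_\ell^2$ is bounded by a universal constant. By \eqref{eq:squares}, there is then $c_3\ge1$, not depending on $\kappa$, such that on $\cG$
\begin{equation}\label{eq:good}
\|\bGa\|_\op\le c_3,\qquad(\widehat\bS_{\ell_k})_{ii}\le c_3^2\quad\text{for }i\in\cI_k,\ \ell_k\in\cL .
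\end{equation}
Set $\kappa=\lceil\log_2(16c_3)\rceil$ and $\gamma_0=4^{-\kappa}/32$.

\paragraph{The messages.} We use the following form of the Golomb code \cite{Go}, recalled in Appendix \ref{app:code}.

\begin{lem}\label{lem:code}
For given $N$ and $L\ge1$ there is a prefix code for $\mathbb Z^N$ that uses at most $N\log_2(16L)$ bits on every vector whose entries have mean absolute value at most $L$.
\end{lem}

Call Agent $k$ \emph{active} if $\gamma_k\le\gamma_0$. Inactive agents are ignored. The message of an active agent has two parts.
\begin{enumerate}
\item \emph{Samples.} The agent sends its coordinates of $\bY^{(1)},\dots,\bY^{(\ell_k)}$, coded with $L=c_3$. In the interactive case Agent $1$ omits this part.
\item \emph{Report.} The agent lists the free entries of its diagonal block of $\bGa$. In the interactive case the agents speak in the order $K,K-1,\dots,1$, and Agent $k$ also lists the blocks $(k,j)$ of $\bGa$ for all active $j>k$. It can compute these from its own data and the $\ell_j$ samples posted by Agent $j$. The list is padded with zeros to length $N_k$ and divided by
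\[
\delta_k=\frac{2c_3\gamma_k}{\gamma_0\sqrt d}.
\]
It is then rounded with fresh coins and coded with $L=2\gamma_0/\gamma_k$.
\end{enumerate}
Each message is truncated or padded to $B_k$ bits. A message that cannot be parsed is read as all zeros.

On $\cG$ no truncation occurs, as we check in speaking order. By \eqref{eq:good}, the sample entries have mean absolute value at most $c_3$. So the first part takes at most
\[
\kappa d_k\ell_k\le\kappa dd_k+S_k\le2\kappa N_k+S_k
\]
bits. The listed entries lie in $d_k$ rows of $\bGa$, so the list has Euclidean norm at most $c_3\sqrt{d_k}$. After scaling and rounding, its mean absolute value is at most
\[
1+\frac{c_3\sqrt{d_k/N_k}}{\delta_k}\le1+\frac{\gamma_0}{\gamma_k}\le\frac{2\gamma_0}{\gamma_k}.
\]
So the second part takes at most $N_k\log_2(32\gamma_0/\gamma_k)=B_k-S_k-2\kappa N_k$ bits. The total is at most $B_k$.

\paragraph{Estimation at the central server.} The server fills in the reported entries after multiplying them by $\delta_k$. In the non-interactive case it also computes the blocks of $\bGa$ between active agents from their samples. All remaining entries are zero. Call the resulting symmetric matrix $\bCh^*$. The output $\bCh$ is obtained by clipping the eigenvalues of $\bCh^*$ to $[0,1]$.

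Since $0\preceq\bC\preceq\bI$, we always have $\|\bCh-\bC\|\le\phi(d)$. Also $\|\bCh-\bCh^*\|\le\|\bCh^*-\bC\|$ by (N4), so $\|\bCh-\bC\|\le2\|\bCh^*-\bC\|$.

Let $\bP$ be the projection onto the active coordinates. Let $\bQ$ be the symmetric matrix of errors made in rounding the listed entries of $\bGa$ to the grids $\delta_k\mathbb Z$; it is defined whether or not $\cG$ occurs. On $\cG$ we have $\bCh^*=\bP\bGa\bP+\bQ$. Therefore
\begin{equation}\label{eq:four}
\E\|\bCh-\bC\|\le2\,\E\|\bGa-\bC\|+2\|\bC-\bP\bC\bP\|+2\,\E\|\bQ\|+\phi(d)\Pp[\cG^c].
\end{equation}
Lemma \ref{lem:nested} bounds the first term. We bound the other three.

If there are $r$ inactive coordinates, then $\bC-\bP\bC\bP=(\bI-\bP)\bC+\bP\bC(\bI-\bP)$ has norm at most $2\phi(r)$. This is at most $2\|\bga\|/\gamma_0$, because $r$ entries of $\bga$ exceed $\gamma_0$.

Given $\bGa$, the free entries of $\bQ$ are independent and centered. An entry reported by Agent $k$ has an index in $\cI_k$ and is bounded by $\delta_k$. Delete the rows and columns of the $t-1$ coordinates carrying the largest entries of $\bga$. The remaining entries are $O(\gamma_{(t)}/\sqrt d)$, where $\gamma_{(t)}$ is the $t$th largest entry of $\bga$. By (N2) and (C2), for $y\ge1$,
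\[
\Pp\big[s_{2t-1}(\bQ)>c_4\sqrt y\,\gamma_{(t)}\text{ for some }t\in[d]\big]\le4de^{-dy}\le4e^{-y}.
\]
Hence $\E\|\bQ\|\lesssim\|\bga\|$ by (N3).

Finally, $\phi(d)\le d\le2\ell_*$, so \eqref{eq:bad} gives $\phi(d)\Pp[\cG^c]\lesssim\ell_*^{-1/2}$. In the non-interactive case $\ell_*=\ell_1$ and $(\rho_1^\NI)^2\ge1/n_1$. In the interactive case $\ell_*=\ell_2$ and $(\rho_1^\INT)^2\ge1/n_2$. In both cases \eqref{eq:levels} gives $\ell_*^{-1/2}\lesssim m^{-1/2}+\|\brho^\bullet\|$.

Substituting in \eqref{eq:four} proves \eqref{eq:ach}. Taking the infimum over splits proves Theorem \ref{thm:upper}.\qed

\section{Interactive Covariance Estimation}\label{sec:int}

We now evaluate $\cR^\INT$ for the two norms considered in \cite{RYA}. We take $\sigma=1$; in general, replace $\eps$ by $\eps/\sigma^2$.

\subsection{Operator Norm}

Order the agents so that $B_1/d_1\le\dots\le B_K/d_K$, and put
\[
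V=\frac{d_1d_2}{B_2}+\sum_{k\ge2}\frac{d_k^2}{B_k}.
\]
Thus $d/V$ is the harmonic mean, over coordinates, of the budgets per coordinate, after the smallest agent value $B_1/d_1$ is raised to $B_2/d_2$.

\begin{cor}\label{cor:int-op}
There are universal constants $\eps_0,w_0,w_1>0$ with the following property. For $0<\eps\le\eps_0$, consider the conditions
\begin{equation}\label{eq:cond}
m\ge\frac{wd}{\eps^2},\qquad B_k\ge w\,dd_k\log\frac1\eps\ \ \text{for all }k,\qquad V\le\frac{\eps^2}w .
\end{equation}
They are necessary for $\cM_\op^\INT\le\eps$ when $w=w_0$, and sufficient when $w=w_1$. If $m\ge w_1d/\eps^2$, the least total budget $\sum_kB_k$ for which $\cM^\INT_\op\le\eps$ has order
\begin{equation}\label{eq:total}
\frac{d(d-d_{\max})}{\eps^2}+d^2\log\frac1\eps .
\end{equation}
\end{cor}

\begin{proof}
For the operator norm, $\|\bga\|=\max_k\gamma_k$ and
\[
\|\brho^\INT\|^2=(\rho_1^\INT)^2=\sum_k\frac{d_k}{n_k\vee n_{(2)}},
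\]
where $n_{(2)}$ is the second smallest of $n_1,\dots,n_K$. This expression is nonincreasing in each $n_k$, and it equals $V$ when $n_k=B_k/d_k$ for all $k$.

For sufficiency, take $S_k=B_k/2$. Then $\|\brho^\INT\|^2\le2V$ and $\gamma_k\le2^{-B_k/(2dd_k)}$. Theorem \ref{thm:upper} gives distortion at most $\eps$ if $w_1$ is large.

For necessity, Theorem \ref{thm:lower} gives $d/(d+m)\lesssim\eps^2$ and a split with $\max_k\gamma_k\lesssim\eps$ and $\rho_1^\INT\lesssim\eps$. For small $\eps_0$, this yields the condition on $m$, and also
\[
B_k\ge N_k\log_2(1/\gamma_k)\ge\tfrac14dd_k\log_2(1/\eps)\ge dd_k .
\]
Hence $n_k\le2B_k/d_k$, and $V\le2(\rho_1^\INT)^2\lesssim\eps^2$.

For \eqref{eq:total}, put $B'=\sum_{k\ge2}B_k$. Then $B'\ge(d-d_1)B_2/d_2$. With the Cauchy--Schwarz inequality,
\[
V\ge\frac{d_1(d-d_1)}{B'}+\frac{(d-d_1)^2}{B'}\ge\frac{d(d-d_{\max})}{B'} .
\]
Together with the second condition in \eqref{eq:cond}, this gives the lower bound. For the upper bound, give one largest agent $\lceil w_1dd_{\max}\log(1/\eps)\rceil$ bits and each other agent $\lceil w_1dd_k/\eps^2\rceil$ bits. Then \eqref{eq:cond} holds with $w=w_1$.
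\end{proof}

\subsection{Frobenius Norm}

\begin{cor}\label{cor:int-F}
With $n_k$ and $\gamma_k$ as in \eqref{eq:ngamma},
\[
(\cM_\Fr^\INT)^2\asymp\frac{d^2}{d+m}+\inf_S\Big(\sum_kd_k\gamma_k^2+\sum_{j\ne k}\frac{d_jd_k}{n_j\vee n_k}\Big).
\]
\end{cor}

\begin{proof}
We must compare $\sum_t(\rho_t^\INT)^2$ with the last sum. For $y\ge n_1$, let $D$ and $d^*$ be the total and the largest dimension of the agents with $n_k\le y$. Let $T$ be the number of $t$ with $u(t)\le D$. Since $u$ is increasing, these are $t=1,\dots,T$. From $1/x=\int_x^\infty y^{-2}dy$ we get
\[
\sum_t(\rho_t^\INT)^2=\int_{n_1}^\infty DT\,\frac{dy}{y^2},\qquad\sum_{j\ne k}\frac{d_jd_k}{n_j\vee n_k}=\int_{n_1}^\infty\Big(D^2-\sum_{k:\,n_k\le y}d_k^2\Big)\frac{dy}{y^2}.
\]
The last bracket lies between $D(D-d^*)$ and $2D(D-d^*)$. So it suffices to show $T\le D-d^*\le2T$.

If $T\ge1$, the intervals $[\bar T]$ and $(\bar T,D]$ each contain at least $T$ coordinates. Every agent lies within one of them, so $T\le D-d^*$. Next, $t=T+1$ satisfies $t\le D<\bar t+t$. Hence the agent owning $t$ has at most $T$ coordinates before it and at most $T$ after it in $[D]$. So $D-d^*\le2T$.
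\end{proof}

\subsection{Interaction Reduces the Individual Budgets}

It was observed in \cite{RYA} that interaction lowers the total budget when the two dimensions are unbalanced. By \eqref{eq:total} and Corollary \ref{cor:closed}, it saves only a constant factor in the total when $d_{\max}\le d/2$. It can still change the individual requirements greatly.

For example, let $K=d$ and $d_k=1$. Without interaction, every agent needs order $d/\eps^2$ bits for operator norm distortion $\eps$. With interaction, suppose that $s\ge2$ agents have a common reduced budget, while the others have a sufficiently large multiple of $d/\eps^2$. By Corollary \ref{cor:int-op}, the least reduced budget that works has order
\[
\frac s{\eps^2}+d\log\frac1\eps .
\]

\section{Conclusion}\label{sec:concl}

The minimax distortion of feature-split covariance estimation equals $\sigma^2\cR^\bullet$ up to universal constants, for all budgets and all unitarily invariant norms. Each budget is divided between samples and reported estimates, and the lower bound shows that every protocol makes such a division. In the optimal scheme, a pair of agents works with the smaller of their two sample sizes without interaction and with the larger one with interaction.

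We have not optimized the constants. We also leave open whether deterministic encoders attain the same rates over the whole sub-Gaussian class.

\appendix

\section{Two Auxiliary Facts}

\subsection{Proof of Inequality \eqref{eq:integral}}\label{app:integral}

The integral is the normalizing constant of a matrix $t$-distribution. We compute it one row at a time. Write $\bA$ as $\bA'$ with a last row $\mathbf v^\top$ appended, and put $\bM=\bI_q+\bA'^\top\bA'$. Then
\[
\det(\bI+\bA\bA^\top)=\det\bM\cdot(1+\mathbf v^\top\bM^{-1}\mathbf v),\qquad\det\bM=\det(\bI+\bA'\bA'^\top).
\]
For $\omega>q/2$ we have $\int_{\R^q}(1+\|\mathbf v\|_2^2)^{-\omega}d\mathbf v=\pi^{q/2}\Gamma(\omega-q/2)/\Gamma(\omega)$. A linear change of variables gives
\[
\int_{\R^q}\det(\bI+\bA\bA^\top)^{-\omega}d\mathbf v=\pi^{q/2}\,\frac{\Gamma(\omega-q/2)}{\Gamma(\omega)}\det(\bI+\bA'\bA'^\top)^{-(\omega-1/2)} .
\]
Iterating from $\omega=2q$, the integral in \eqref{eq:integral} equals
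\[
\pi^{pq/2}\prod_{i=0}^{p-1}\frac{\Gamma(z_i)}{\Gamma(z_i+q/2)},\qquad z_i=\frac{3q-i}2\ge q+\frac12 .
\]
Since $(\log\Gamma)'(z)\ge\log(z-\frac12)$ for $z>\frac12$, each ratio is at most $q^{-q/2}$.\qed

\subsection{Proof of Lemma \ref{lem:code}}\label{app:code}

Let $L'$ be the power of two with $L\le L'<2L$. Encode an integer $z$ by a sign bit, the quotient $\lfloor|z|/L'\rfloor$ in unary with a terminating bit, and the remainder in $\log_2L'$ bits. If $\sum_i|z_i|\le LN$, the quotients sum to at most $N$. The total length is then at most $N(\log_2L'+3)\le N\log_2(16L)$.\qed

\section{Proof of Corollary \ref{cor:closed}}\label{app:closed}

By Theorems \ref{thm:lower} and \ref{thm:upper}, it suffices to evaluate the infimum in \eqref{eq:rate}. Put $\beta_k=B_k/N_k$ and $x_k=S_k/N_k\in[0,\beta_k]$. Then $\gamma_k=2^{x_k-\beta_k}$, and $\sqrt{d/n_k}\asymp g(x_k)$ because $N_k\asymp dd_k$.

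Let $r=d-d_{\max}$, and consider the nonincreasing vector $\bigoplus_k\sqrt{d/n_k}\,\one_{r_k}$. It has at most $2r$ entries. Its first $r$ entries are the nonzero entries of $\brho^\NI$, because $r_k\ne d_k$ only if $d_k>d/2$, and then $r_k=r$. Hence
\[
\|\brho^\NI\|\asymp\Big\|\bigoplus_kg(x_k)\one_{r_k}\Big\| .
\]
At most one agent has $r_k\ne d_k$, and for it $\|\gamma_k\one_{d_k}\|=\|2^{\tau_k}\gamma_k\one_{r_k}\|$. For nonnegative vectors, both $\|\mathbf y\oplus\mathbf z\|$ and $\|\mathbf y+\mathbf z\|$ are within a factor of two of $\|\mathbf y\|+\|\mathbf z\|$. Therefore
\[
\|\bga\|+\|\brho^\NI\|\asymp\Big\|\bigoplus_k\big(2^{x_k-z_k}+g(x_k)\big)\one_{r_k}\Big\|,\qquad z_k=\beta_k-\tau_k\le\beta_k .
\]
By monotonicity of the norm, each $x_k$ can be optimized separately. It remains to show that, for $z\le\beta$,
\[
\inf_{0\le x\le\beta}\big(2^{x-z}+g(x)\big)\asymp g(z).
\]
If $x\ge z$, then $2^{x-z}\ge2^{(-z)\vee0}\ge g(z)$. If $x<z$, then $g(x)\ge g(z)$. This proves the lower bound. For the upper bound, take $x=0$ when $z\le0$, which gives $2^{-z}+1\le2g(z)$. When $z>0$, take $x=z/2$, which gives $2^{-z/2}+g(z/2)\lesssim g(z)$.

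The two special cases follow from $\phi\equiv1$ and $\phi(t)=\sqrt t$.\qed

\end{document}
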